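# Markov connected component fields close to independent noise: a sharp percolation threshold in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

Positive Markov connected component fields on the square lattice, with the first or second order relation, are studied when all local characteristics are uniformly close to a fixed colour distribution. For Markov random fields with the same relation, sufficient closeness rules out phase transition. For connected component fields it is shown to do so if and only if every colour has probability below the site percolation threshold. Below the threshold there is exactly one extension to the infinite lattice, with no further condition on large components. At or above it, a motion invariant model of finite range is constructed which is arbitrarily close to independent noise and has two stationary extensions. The same threshold decides whether maximum pseudolikelihood is consistent, near independent noise, for all one-parameter families with bounded and nondegenerate local increments. In particular, pseudolikelihood is inconsistent for a bounded potential which depends only on area, although maximum likelihood attains the usual rate.

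**Key words:** Disagreement percolation; Infinite lattice processes; Markov connected component fields; Maximum pseudolikelihood; Phase transition; Site percolation.

**AMS 2020 Subject classification:** Primary 60G60. Secondary 60K35, 62M40.

## 1. Introduction

In this paper we determine when weak local interaction forces a Markov connected component field (MCCF) to behave like a weakly interacting Markov random field (MRF). MCCFs were introduced by Møller & Waagepetersen (1998), henceforth MW. Their densities are products over the connected components of constant colour, so the neighbourhood of a pixel depends on the image and is unbounded.

MW prove that a MCCF extends to an infinite lattice if the potentials of large components are asymptotically those of a MRF. This is their Theorem 4, under their condition (15). They suggest that two further parts of the theory of MRFs may carry over. One is uniqueness, for instance by Dobrushin's criterion. The other, posed as an open problem in their Section 5, is consistency and asymptotic normality of maximum pseudolikelihood estimates.

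We test both suggestions in the most favourable situation, where every local characteristic is within $\varepsilon$ of a fixed colour distribution $\pi$. A first or second order MRF then satisfies Dobrushin's criterion for small $\varepsilon$, whatever $\pi$ is (Georgii, 1988). For MCCFs we find that uniqueness and consistency are guaranteed precisely when
$$\max_l \pi(l)<p_c,$$
where $p_c$ is the site percolation threshold of the relation. For a fair coin the answer is therefore positive with the first order relation and negative with the second order relation.

Later work on MCCFs, such as Van Lieshout & Stoica (2010), concerns their interaction structure. The closest results on uniqueness come from disagreement percolation, due to Van den Berg & Maes (1994). See also Georgii, Häggström & Maes (2001) and, for models including the continuum random cluster model, Hofer-Temmel & Houdebert (2019). For objects against a background, this method gives uniqueness when the objects are dominated by subcritical percolation. We adapt it to fields without a background, where every colour can transmit information.

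Our main contribution is the converse construction. Weak dependence on a majority over many sites is known to cause nonuniqueness in the chains of Bramson & Kalikow (1993) and in Kac models (Cassandro & Presutti, 1996; Bovier & Zahradník, 1997). We borrow this idea, together with Peierls' argument and the use of an energy which saturates, as in Dereudre & Renaud-Chan (2023). The new difficulty is that one pixel can cut a component in two. The energy must be additive over components and yet almost unaffected by every such cut.

For identifiable MRFs, pseudolikelihood estimates are consistent even under phase transition (Comets, 1992). They are asymptotically normal after random normalization (Comets & Janžura, 1998), by the conditional centring argument of Jensen & Künsch (1994). We use that argument below the threshold. Above it we show that consistency can fail, and that the usual rate can fail even under condition (15).

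Section 2 contains definitions and the required facts on percolation. Uniqueness is proved in Section 3, and the model with two phases is constructed in Section 4. Estimation is treated in Section 5, and Section 6 combines the results. The longer proofs are placed in two appendices.

## 2. Definitions and percolation results

### 2.1 Models and their extensions

Let $V$ be a finite set of at least two colours, and let $\sim$ be the first order (four neighbours) or second order (eight neighbours) relation on $\mathbb Z^2$. Paths and components refer to $\sim$ unless otherwise stated. Distances $d(\cdot,\cdot)$ are in the maximum norm, and $\Lambda_n=[-n,n]^2\cap\mathbb Z^2$.

A *model* is a positive function $\Psi_K(l)$ of a finite connected set $K$ and a colour $l$. On each finite $I\subset\mathbb Z^2$ it defines the MCCF density
$$f_I(x)\propto\prod_{K\in\mathcal K(x)}\Psi_K(l(x_K)),\qquad x\in V^I,$$
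where $\mathcal K(x)$ is the set of maximal connected components of constant colour and $l(x_K)$ is the colour of $K$. For $\Lambda\subseteq I$, the conditional density $f_I(\cdot\mid x_{I\setminus\Lambda})$ is determined by the shapes and colours of the components of $x_{I\setminus\Lambda}$ adjacent to $\Lambda$.

Throughout, $\pi$ is a strictly positive probability distribution on $V$. Independent noise is the model $\Psi_K(l)=\pi(l)^{|K|}$. A model is *$\varepsilon$-close to $\pi$* if
$$|f_I(x_i\mid x_{I\setminus\{i\}})-\pi(x_i)|\le\varepsilon\quad\text{for all finite } I,\ i\in I,\ x\in V^I.$$
It has *finite range* if, for some $R$, these local characteristics depend only on $I\cap(i+\Lambda_R)$ and the colours there.

A random field $X$ on $\mathbb Z^2$ is an *extension* of the model if, for all finite $\Lambda$ and $y\in V^\Lambda$,
$$\lim_{n\to\infty} f_{\Lambda_n}(y\mid X_{\Lambda_n\setminus\Lambda})=P(X_\Lambda=y\mid X_{\Lambda^c})\quad\text{a.s.}\tag{1}$$
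This is the notion in (14) and (18) of MW, with convergence required only almost surely. For a model of finite range, the extensions are the usual Gibbs fields.

### 2.2 Percolation

Let sites be black independently with probability $p$, and let $p_c$ be the threshold for an infinite black component. The letters $c,C$ denote positive constants which may change from line to line. We use the following standard facts.

**(P1)** If $p<p_c$, a black path from the origin reaches distance $r$ with probability at most $Ce^{-cr}$ (Menshikov, 1986; Aizenman & Barsky, 1987).

**(P2)** The thresholds of the two relations sum to one (Russo, 1981). A rectangle without a black horizontal crossing has a nonblack vertical crossing in the other relation (Kesten, 1982). Hence, for $p>p_c$, a rectangle with $\ell$ rows and $m$ columns lacks a black horizontal crossing with probability at most $Cme^{-c\ell}$.

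**(P3)** The union of a horizontal and a vertical crossing of a rectangle is connected. For the second order relation the paths may cross diagonally, but they then contain neighbouring sites.

## 3. Uniqueness below the percolation threshold

Neither translation invariance nor condition (15) is assumed in this section.

**Theorem 1** *Suppose that $\max_l\pi(l)<p_c$. There are $\varepsilon,c,C>0$ such that the following holds for every model which is $\varepsilon$-close to $\pi$.*

*(a) If $A\subseteq\Lambda\subseteq I\cap I'$, the marginals on $A$ of $f_I(\cdot\mid x_{I\setminus\Lambda})$ and $f_{I'}(\cdot\mid x'_{I'\setminus\Lambda})$ differ in total variation by at most $C|A|e^{-c\,d(A,\Lambda^c)}$, for all $x,x'$.*

*(b) The model has exactly one extension, and it is the weak limit of $f_{\Lambda_n}$.*

**Proof:** Put $\delta=\varepsilon/\min_l\pi(l)$. Given the colours of any set of other sites, a site has colour $l$ with probability at least $(1-\delta)\pi(l)$.

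We generate samples $X,X'$ from the two conditional distributions one site at a time. When $i\in\Lambda$ is visited, draw a fresh mark $\xi_i$, equal to $l\in V$ with probability $(1-\delta)\pi(l)$ and to $*$ with probability $\delta$. If $\xi_i\in V$, set $X_i=X_i'=\xi_i$. Otherwise draw $X_i$ and $X_i'$ from the residual distributions which give them the correct conditional laws.

Sites outside $\Lambda$ count as visited, with mark $*$. A visited site is *active* if its mark is $*$, or if a path of visited sites with equal marks joins it to a neighbour of a visited site marked $*$. As long as some unvisited site has an active neighbour, visit the first such site.

Let $U$ be the unvisited set when this stops. Every visited neighbour of $U$ is inactive. Its cluster of visited sites with equal marks has no visited neighbour marked $*$, so this cluster is a component of both samples restricted to $U^c$. The two conditional distributions on $U$ therefore agree, and we take $X_U=X'_U$. We also give the sites of $U$ fresh marks, so that the marks on $\Lambda$ are independent.

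By induction on the order of visits, each visited $i\in\Lambda$ is joined to $\Lambda^c$ by a path on which no two consecutive interior sites carry different marks from $V$. Erasing loops preserves this property. If the resulting path has $m$ interior sites marked $*$, they cut it into $m+1$ pieces with disjoint interiors, and each interior carries a single mark from $V$.

Let $h(j)$ be the probability, under independent noise with distribution $\pi$, that $0$ and $j$ are joined by a path whose interior is empty or of one colour. By (P1),
$$\chi=\sum_j e^{c\,d(0,j)}h(j)<\infty$$
for some $c>0$. Under a product measure on a finite space, the probability that several events occur on disjoint sets of sites is at most the product of their probabilities (Reimer, 2000). Writing $h^{*m}$ for convolution powers, we obtain
$$P(i\text{ is visited})\le\sum_{m\ge0}\delta^m\sum_{j\notin\Lambda}h^{*(m+1)}(j-i)\le 2\chi e^{-c\,d(i,\Lambda^c)}$$
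when $\delta\chi\le1/2$. This proves (a).

By (a), $f_{\Lambda_n}$ converges weakly to a law $\mu$. By (a) and (1), every extension has law $\mu$.

To see that $\mu$ is an extension, take $\varepsilon$ so small that $\max_l\pi(l)+\varepsilon<p_c$. Each colour is then dominated by subcritical percolation, so $\mu$ has no infinite components. Fix $\Lambda$, and consider the local event that all components of $x_{\Lambda^c}$ adjacent to $\Lambda$ lie in $\Lambda_m$. On this event, $f_{\Lambda_n}(y\mid x_{\Lambda_n\setminus\Lambda})$ is one fixed local function for all large $n$. By weak convergence it is also the conditional probability under $\mu$. Letting $m\to\infty$ gives (1). □

## 4. Phase transition at and above the threshold

We now suppose that one colour, called black, has probability $p=\pi(\text{black})>p_c$. Let $P$ be the law of independent noise. Let $\ell$ be a large integer, and put
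$$L=\ell^5,\qquad J=\ell^{1/2}.$$
Constants do not depend on $\ell$.

The construction has three ingredients. Small patterns of holes in the black set serve as spins. A reward is paid where one spin has a slight local majority. The reward is gradually switched off before the black component can fall apart.

### 4.1 Construction

Let $\Pi^+$ consist of the four corners of $\Lambda_6$ and the sites $(\pm2,0),(0,\pm2)$. Let $\Pi^-$ consist of the same corners and the sites $(\pm4,0),(0,\pm4)$. For a black set $B\subseteq\mathbb Z^2$, call $z$ a *marker with spin $\pm1$* if
$$(z+\Lambda_{18})\setminus B=z+\Pi^\pm .$$

If $z\ne z'$ are markers, then $z'+\Lambda_6$ does not meet $z+\Lambda_{18}$. Otherwise a corner of $z'+\Lambda_6$ lies in $z+\Lambda_{18}$ and, being nonblack, in $z+\Lambda_6$. Then all four corners lie in $z+\Lambda_{18}$, hence in $z+\Lambda_6$, which forces $z'=z$.

Consequently, reversing spins by exchanging $\Pi^+$ and $\Pi^-$ destroys no marker. Since reversal is an involution, it creates none either.

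Let $B^*$ be $B$ with the holes of all markers filled in. The *skeleton* of $B$ consists of $B^*$ and the positions of the markers. Since $|\Pi^+|=|\Pi^-|$, the spins are independent and uniform under $P$, given the skeleton.

A marker $z$ is *anchored* if a path in $B^*$ leads from $z$ to distance $3\ell^2$. Let $M_s$ be the sum of the spins of the anchored markers in $s+\Lambda_L$, and put
$$w_t^\pm=\min\Big\{1,\ \max\Big\{0,\ \min_{s\in t+\Lambda_L}\frac{\pm M_s}{L}\Big\}\Big\},\qquad t\in\mathbb Z^2.$$
At most one of $w_t^+$ and $w_t^-$ is nonzero.

A *strip* of the square $t+\Lambda_{3L}$ is a union of $\ell$ consecutive rows or of $\ell$ consecutive columns. It is *crossed* if it contains a path in $B^*$ between its short sides. A *band* is a family of $\ell^2$ parallel strips, each shifted one unit from the previous one. Let $g_t$ be the minimum, over all bands of the square, of the fraction of crossed strips. Both $g_t$ and anchoring depend only on the skeleton.

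Finally, put
$$W_t(B)=g_t\,(w_t^++w_t^-),\qquad H(B)=\frac{J}{L^2}\sum_{t\in\mathbb Z^2}W_t(B),$$
the latter for finite $B$. Our model is
$$\Psi_K(l)=\begin{cases}p^{|K|}e^{H(K)}&\text{if } l\text{ is black},\\ \pi(l)^{|K|}&\text{otherwise.}\end{cases}\tag{2}$$
It is invariant under all motions of the lattice.

**Lemma 1** *(a) For finite $B$ we have $W_t(B)=\sum_K W_t(K)$, where $K$ ranges over the components of $B$.*

*(b) $W_t(B)$ depends only on $B\cap(t+\Lambda_{4L})$, and it changes by at most $C/\ell$ when one site is added to $B$.*

**Proof:** (a) The set $\Lambda_{18}\setminus\Pi^\pm$ is connected and contains all neighbours of every hole. Thus the markers of $B$ are exactly the markers of its components, and the components of $B^*$ are the sets $K^*$. In particular $g_t(K)\le g_t(B)$, which settles the case $g_t(B)=0$.

If $g_t(B)>0$, there are crossed strips in both directions. By (P3), all crossings of all strips lie in a single $K^*$. Hence $g_t(K)=g_t(B)$, and $g_t$ vanishes for the other components.

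An anchored marker in $t+\Lambda_{2L}$ starts a path in $B^*\cap(t+\Lambda_{3L})$ which spans $3\ell^2$ rows or columns. This path traverses every strip of some band in the short direction. One of these strips is crossed, so by (P3) the marker belongs to $K$. Therefore $w_t^\pm(K)=w_t^\pm(B)$.

(b) The first claim follows from the definitions. Adding a site changes the markers and $B^*$ only within distance 24 of that site. This affects at most $C\ell$ strips, so $g_t$ changes by at most $C/\ell$. It affects the anchoring of at most $C\ell^4$ markers, so $w_t^\pm$ changes by at most $C\ell^4/L=C/\ell$. □

By Lemma 1(a), the density of the model (2) is proportional to $e^{H(B)}\prod_{i\in I}\pi(x_i)$, where $B$ is the black set of $x$. By Lemma 1(b), the model has finite range, and one site changes $H$ by at most $CJ/\ell$. The model is therefore $C\ell^{-1/2}$-close to $\pi$.

### 4.2 Results

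For $v\in\mathbb Z^2$ define the *cell* $Q_v=Lv+\{0,\dots,L-1\}^2$. We identify cells with their indices, also when measuring distances between them.

Call $v$ *regular* if $g_t=1$ for all $t\in Q_v$, and if $s+\Lambda_L$ contains at least $c_0L^2$ anchored markers for every $s\in Q_v+\Lambda_L$. Regularity depends only on the skeleton. Let
$$G_v=\{M_s\ge L\text{ for all }s\in Q_v+\Lambda_L\}.$$

**Lemma 2** *For a suitable $c_0>0$ and all large $\ell$:*

*(a) $P(v\text{ is not regular})\le e^{-c\ell}$;*

*(b) $P(G_v\mid\text{skeleton})\ge L^{-C}$ whenever $v$ is regular.*

Thus creating a majority in a cell costs only $O(\log\ell)$ in log-probability, whereas it earns the reward $J=\ell^{1/2}$.

To select a phase, we reward only positive majorities along the boundary of a large square of cells. For fixed $n$ put
$$H_v=\frac J{L^2}\sum_{t\in Q_v}W_t\quad(v\in\Lambda_n),\qquad H_v=\frac J{L^2}\sum_{t\in Q_v}g_tw_t^+\quad(v\in\Lambda_{n+1}\setminus\Lambda_n),$$
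and $H_v=0$ otherwise. Then $0\le H_v\le J$. Let $P_n$ have density proportional to $\exp(\sum_vH_v)$ with respect to $P$.

**Lemma 3** *If $\ell$ is large enough, then $P_n(M_s>0)\ge3/4$ for all $n$, all $v\in\Lambda_n$ and all $s\in Q_v$.*

Lemmas 2 and 3 are proved in Appendix A.

**Theorem 2** *Suppose that $\max_l\pi(l)\ge p_c$. For every $\varepsilon>0$ there is a motion invariant model of finite range which is $\varepsilon$-close to $\pi$ and has at least two stationary extensions. If $|V|=2$, it is a MCCF with a background colour.*

**Proof:** After moving $\pi$ by at most $\varepsilon/2$, we may assume that some colour has probability $p>p_c$. Take the model (2), with $\ell$ so large that Lemma 3 applies and $C\ell^{-1/2}\le\varepsilon/2$.

On any fixed finite set, $P_n$ has the conditional distributions of this model for all large $n$. Since the range is finite, a subsequential weak limit of $P_n$ is an extension. Under it, $M_s>0$ has probability at least $3/4$ for every $s$. A limit point of its averages over translations is a stationary extension under which $M_0>0$ has probability at least $3/4$.

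Exchanging the roles of the two spins gives a stationary extension under which $M_0<0$ has probability at least $3/4$. The two extensions differ.

If $V=\{\text{black},\text{white}\}$, dividing every $\Psi_K(l)$ by $\pi(\text{white})^{|K|}$ leaves the densities unchanged and makes white a background colour. □

## 5. Estimation

In this section the same threshold is shown to govern pseudolikelihood. Fix a model and a statistic
$$T(x)=\sum_{K\in\mathcal K(x)}\tau(K,l(x_K)),$$
and consider the family of densities proportional to $f_{\Lambda_n}(x)e^{\theta T(x)}$, $\theta\in\mathbb R$. One image $X$ is observed, and the true parameter is $\theta=0$.

We call $T$ *admissible* if the following two conditions hold uniformly in $n$.

1. Changing one site changes $T$ by at most a constant $b$.
2. There is a colouring of some $\Lambda_r\setminus\{0\}$ such that, whenever it appears around a site $i$, two choices of the colour of $i$ give values of $T$ which differ by at least a fixed positive constant.

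Let $\hat\theta_n\in[-\infty,\infty]$ maximize the pseudolikelihood, that is, the product of the local characteristics at $X$. The usual rate of convergence is $|\Lambda_n|^{-1/2}$, which is of order $1/n$.

**Theorem 3** *(a) Suppose that all local characteristics of the model lie in a closed subinterval of $(0,p_c)$. Then $\hat\theta_n=O_P(1/n)$ for every admissible statistic.*

*(b) Suppose that the model is independent noise with $\pi(\mathrm{black})>p_c$. For $0\le\alpha<1/2$, let*
$$\tau(K,l)=(-1)^{|K|}\,|K|^{-\alpha}\,1(l\text{ is black}).$$
*This statistic is admissible, and the maximum likelihood estimate is $O_P(1/n)$. However, for some $c>0$,*
$$P(|\hat\theta_n|\ge c\,n^{-2\alpha})\to1 .$$

The proof is given in Appendix B.

For $\alpha=0$ the pseudolikelihood estimate is inconsistent. For $\alpha>0$ we have $\tau(K,l)\to0$ as $|K|\to\infty$, so every member of the family satisfies condition (15) of MW. That condition therefore guarantees no polynomial rate of convergence, and in particular no asymptotic normality at the usual rate.

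## 6. Final remarks

**Corollary** *For the first or second order relation on $\mathbb Z^2$ and a strictly positive $\pi$, the following are equivalent.*

*(i) $\max_l\pi(l)<p_c$.*

*(ii) For some $\varepsilon>0$, every model $\varepsilon$-close to $\pi$ has exactly one extension.*

*(iii) For some $\varepsilon>0$, every motion invariant model of finite range which is $\varepsilon$-close to $\pi$ has at most one stationary extension.*

*(iv) For some $\varepsilon>0$, $\hat\theta_n$ is consistent for every model $\varepsilon$-close to $\pi$ and every admissible statistic.*

**Proof:** Theorems 1 and 2 give (i)⇒(ii)⇒(iii)⇒(i), and Theorem 3(a) gives (i)⇒(iv). If (i) fails, there is independent noise arbitrarily close to $\pi$ in which a colour has probability above $p_c$. Theorem 3(b) with $\alpha=0$ then contradicts (iv). □

**Example** Let $\pi$ be the fair coin. The first order threshold exceeds $1/2$ (Higuchi, 1982), so by (P2) the second order threshold is below $1/2$. Statements (ii)–(iv) are thus true for the first order relation and false for the second order relation. □

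The constructions use planarity through (P2) and (P3), and we make no claim about them in higher dimensions. The range of the model (2) grows as $\varepsilon\to0$, which is unavoidable by Dobrushin's criterion. We leave open whether Theorem 2 has an analogue among the models satisfying condition (15).

## Appendix A: Proofs of Lemma 2 and Lemma 3

**Proof of Lemma 2:** (a) Since $p>p_c$, with positive probability a neighbour of $z+\Lambda_{18}$ starts an infinite black path outside that square. This event is independent of the colours in the square. Hence $z$ is an anchored marker with probability at least some $c_0>0$, independent of $\ell$.

The number of anchored markers in $s+\Lambda_L$ therefore has mean at least $4c_0L^2$. It depends on at most $CL^2$ sites, each of which changes it by at most $C\ell^4$. By the bounded differences inequality (McDiarmid, 1989), it is below $c_0L^2$ with probability at most $e^{-cL^2/\ell^8}=e^{-c\ell^2}$.

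By (P2), a given strip is uncrossed with probability at most $CLe^{-c\ell}$. Regularity involves polynomially many squares and strips, so (a) follows.

(b) Fix the skeleton. The event $G_v$ involves $m\le CL^2$ spins. Let $P'$ make them independent with mean $a=A\sqrt{\log L}/L$.

Under $P'$, each of the at most $9L^2$ relevant sums $M_s$ has mean at least $c_0AL\sqrt{\log L}$ and at most $CL^2$ terms. For a large constant $A$, Hoeffding's inequality gives $P'(G_v)\ge1/2$. By the Cauchy–Schwarz inequality,
$$\tfrac14\le P'(G_v)^2\le(1+a^2)^m\,P(G_v\mid\text{skeleton}),$$
and $(1+a^2)^m\le L^C$. □

**Proof of Lemma 3:** *Types.* Let $\bar Q_v=Lv+\{0,\dots,L\}^2$. We assign types to cells as follows.

- A cell $v\in\Lambda_{n+1}$ has type $+$ if $M_s>0$ for all $s\in\bar Q_v$.
- A cell $v\in\Lambda_n$ has type $-$ if $M_s<0$ for all $s\in\bar Q_v$.
- The other cells of $\Lambda_{n+1}$ have type $0$.
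- All cells outside $\Lambda_{n+1}$ have type $+$.

We have $\bar Q_v\subseteq t+\Lambda_L$ for $t\in Q_v$, and the sets $\bar Q_v$ of cells at distance one intersect. With the skeleton fixed, this gives four properties.

**(T1)** If $v$ has type $0$, then $H_v=0$.

**(T2)** Cells at distance one cannot have types $+$ and $-$.

**(T3)** $1(v\text{ has type }+)\,e^{H_v}$ is increasing in the spins, since no term $w_t^-$ contributes to $H_v$ when $v$ has type $+$.

**(T4)** $H_v$, $G_v$ and the type of $v$ depend only on the spins in cells within distance 2 of $v$. For $v\in\Lambda_n$, reversing these spins preserves $H_v$ and exchanges the types $+$ and $-$.

*Contours.* Let $D$ be the finite set of cells within distance 3 of a cell of type $0$. A *contour* is a second order component $\Gamma$ of $D$. It contains at least $|\Gamma|/49$ cells of type $0$.

The *regions* of $\Gamma$ are the first order components of $\mathbb Z^2\setminus\Gamma$. The *rim* of a region is the set of its cells at distance one from $\Gamma$. Because $\Gamma$ is finite and second order connected, each rim is first order connected (see Timár, 2013).

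A rim cell is not in $D$. By (T2), all cells within distance 3 of it have the same type, $+$ or $-$. This type is constant along the rim, and we call it the *sign* of the region. Three consequences will be needed.

**(R1)** A cell of a region which is within distance 4 of $\Gamma$ has the sign of the region as its type. Indeed, it is within distance 3 of the rim.

**(R2)** Regions of opposite sign are at distance at least 5. Otherwise a shortest first order path between two closest cells would pass through cells of the two rims at distance at most 4, and these have the same type.

**(R3)** A bounded region of sign $-$ lies in $\Lambda_n$. Indeed, its rim does, and each of its cells lies on a horizontal segment between two rim cells.

Call a contour *outer* if its unbounded region has sign $+$. We claim that if $v$ does not have type $+$, then $v$ lies outside the unbounded region of some outer contour.

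Suppose not. Let $S$ be the unbounded first order component of $\mathbb Z^2\setminus D$. By (T2), its cells have type $+$. Follow a first order path from $S$ to $v$. When it leaves $S$, it enters a contour $\Gamma$ from the rim of the unbounded region, so $\Gamma$ is outer. This rim is connected and avoids $D$, so it lies in $S$. By assumption $v$ is in the unbounded region, so the path returns to $S$ after its last visit to $\Gamma$. Repeating the argument gives $v\in S$, a contradiction.

*The probability of a contour.* Fix a possible outer contour $\Gamma$ with $m$ cells, together with possible signs of its regions. Let $E$ be the event that they occur. Put $\Gamma'=\Gamma\cap\Lambda_{n+1}$, and let $r$ be the number of cells of $\Gamma'$ which are not regular. Write $\langle\cdot\rangle$ for expectation under $P$ given the skeleton, and define
$$F=\prod_{v\notin\Gamma}e^{H_v}\prod_{v\notin\Gamma:\ d(v,\Gamma)\le4}1(v\text{ has type }+).$$

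Reverse the spins in all cells within distance 2 of a region of sign $-$. This preserves $\langle\cdot\rangle$. By (T4), (R2) and (R3), it preserves $H_v$ for $v\notin\Gamma$. By (R1), it maps $E$ into the event that all indicators in $F$ equal one. Together with (T1), this gives
$$\big\langle 1_E\,e^{\sum_vH_v}\big\rangle\le e^{J(|\Gamma'|-m/49)}\langle F\rangle.\tag{3}$$

For a lower bound on the normalizing constant, note that $H_v=J$ on $G_v$ when $v\in\Gamma'$ is regular. Fix the spins in cells at distance more than 2 from $\Gamma$. By (T3) and (T4), $F$ is increasing in the remaining spins. The events $G_v$, $v\in\Gamma'$, are increasing and depend only on those remaining spins. Increasing functions of independent spins are positively correlated (Harris, 1960), so Lemma 2(b) yields
$$\big\langle e^{\sum_vH_v}\big\rangle\ge e^{J(|\Gamma'|-r)}\Big\langle F\prod_{v\in\Gamma'\text{ regular}}1_{G_v}\Big\rangle\ge e^{J(|\Gamma'|-r)}L^{-Cm}\langle F\rangle.\tag{4}$$
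By (3) and (4),
$$P_n(E\mid\text{skeleton})\le L^{Cm}e^{-Jm/100}\qquad\text{if } r\le m/100.\tag{5}$$

*Irregular cells.* Both $H_v$ and the regularity of $v$ depend only on the colours in cells within distance 4 of $v$. Let $R$ be a set of cells at mutual distances at least 9. The $9\times9$ blocks of cells around them are disjoint, and recolouring these blocks changes $\sum_vH_v$ by at most $17^2J|R|$. Conditioning on the colours outside the blocks and using Lemma 2(a), we get
$$P_n(\text{no cell of }R\text{ is regular})\le\big(e^{289J-c\ell}\big)^{|R|}\le e^{-c\ell|R|/2}$$
for large $\ell$. If $r>m/100$, then $\Gamma$ contains such a set of irregular cells with $|R|\ge m/8100$. Hence
$$P_n(r>m/100)\le2^me^{-c\ell m}.\tag{6}$$

*Summation.* There are at most $C^m$ second order connected sets of $m$ cells which contain or surround a given cell $v$. Each has at most $4m$ regions, and so at most $16^m$ choices of signs. By (5) and (6),
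$$P_n(v\text{ does not have type }+)\le\sum_{m\ge1}C^m\Big(L^{Cm}e^{-Jm/100}+e^{-c\ell m}\Big).$$
Since $J=\ell^{1/2}$ and $L=\ell^5$, this is at most $1/4$ for large $\ell$, uniformly in $n$ and $v$. □

## Appendix B: Proof of Theorem 3

Write $X_{-i}$ for the image without site $i$. The log pseudolikelihood is concave. Its derivative $S$ satisfies
$$S(\theta)=\sum_{i\in\Lambda_n}\big\{T(X)-E_\theta(T\mid X_{-i})\big\},\qquad -S'(\theta)=\sum_{i\in\Lambda_n}\operatorname{Var}_\theta(T\mid X_{-i})\le Cn^2.\tag{7}$$
Let $s_i$ be the $i$th term of $S(0)$. Then $|s_i|\le b$ and $E(s_i\mid X_{-i})=0$.

**(a)** For $i\ne j$, let $A_{ij}$ be the event that all components of $X_{-j}$ adjacent to $j$ lie within distance $d(i,j)-2$ of $j$. The variable $s_j1_{A_{ij}}$ does not depend on $X_i$. Each colour is dominated by subcritical percolation, so by (P1),
$$|E\,s_is_j|\le b^2P(A_{ij}^c)\le Ce^{-c\,d(i,j)}.$$
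Thus $E\,S(0)^2\le Cn^2$.

The local characteristics are bounded below. So, with probability tending to one, the colouring in the definition of admissibility appears around at least $cn^2$ sites. In that case $-S'(\theta)\ge cn^2$ for $|\theta|\le1$. It follows that $\hat\theta_n=O_P(1/n)$.

**(b)** Changing one site affects at most nine terms of $T$, each of modulus at most one. If the eight sites around $i$ are nonblack, making $i$ black changes $T$ by $-1$. Hence $T$ is admissible.

*Maximum likelihood.* The Efron–Stein inequality gives $\operatorname{Var}_0T\le Cn^2$. Let $A$ be the set of sites of $3\mathbb Z^2\cap\Lambda_{n-1}$ whose eight surrounding sites are nonblack. For $|\theta|\le1$ we have $E_\theta|A|\ge cn^2$.

Given $A$ and the colours outside $A$, the sites of $A$ are independent, and each is black with probability bounded away from 0 and 1. Moreover, $T$ is then a constant minus the number of black sites in $A$. Hence
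$$\frac{d}{d\theta}E_\theta T=\operatorname{Var}_\theta T\ge cn^2\qquad(|\theta|\le1),$$
and the solution of $E_\theta T=T(X)$ is $O_P(1/n)$.

*Pseudolikelihood.* Put $\ell=\lceil(\log n)^2\rceil$, and call a black component *large* if its diameter is at least $2\ell$. Write $T=T_1+T_2$, where $T_2$ is the contribution of the large components. Split $S(0)=S_1+S_2$ accordingly.

The terms of $S_1$ are bounded, have mean zero, and depend only on sites within distance $C\ell$. Thus $S_1=O_P(n\ell)$.

By (P2), with probability tending to one, every strip of $\ell$ rows or columns of $\Lambda_n$ has a black crossing in the long direction. After any single site is changed, every strip of width $2\ell$ still has one. By (P3), both $X$ and each of these modified images then have exactly one large component.

Let $N$ be its size in $X$, and let $N_i$ be its size when $i$ is switched between black and nonblack. The two large components differ by at most the site $i$ and eight components which are not large, so $|N_i-N|\le C\ell^2$. With $p=\pi(\text{black})$ we have
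$$(-1)^NS_2=\sum_i q_i\big\{N^{-\alpha}-(-1)^{N_i-N}N_i^{-\alpha}\big\},\qquad q_i\in\{p,1-p\}.\tag{8}$$

Consider the sites $i\in\Lambda_{n-3\ell}$ whose eight surrounding sites are black and are joined to distance $3\ell$ from $i$ by a black path avoiding $i$. Each site has this property with probability at least $c$, and the events are independent at distances above $6\ell$. By Chebyshev's inequality, with probability tending to one there are at least $cn^2$ such sites. Each has $|N_i-N|=1$. Their right-hand neighbours lie in the large component, so also $N\ge cn^2$.

In (8), every term with $N_i-N$ odd is at least $cn^{-2\alpha}$, and there are at least $cn^2$ of them. Every other term has modulus at most $C\ell^2n^{-2-2\alpha}$. Hence $|S_2|\ge cn^{2-2\alpha}$ with probability tending to one. Since $\alpha<1/2$, this dominates $S_1$. By (7),
$$|\hat\theta_n|\ge\frac{|S(0)|}{Cn^2}\ge c\,n^{-2\alpha}$$
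with probability tending to one. □
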